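# Prescribing the Relative Density of a Nonatomic Law by an Embedding in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a separable metrizable space, and let $P$ be a Borel probability on $M$ which has no atoms and is positive on every nonempty open set. A metric for the topology of $M$, with closed balls $S(x,r)$, determines MacQueen's *relative density* $R(x,y)=\lim_{r\to0}P(S(x,r))/P(S(y,r))$ at the pairs where this limit is finite and positive. We hold $P$ and the topology fixed and ask which functions $R$ can be obtained by choosing the metric.

For a positive function $f$, it is shown that some such metric gives $R(x,y)=f(x)/f(y)$ at all pairs if and only if $f$ is a pointwise limit of continuous functions. No relation between $f$ and $P$ is needed. The metric can always be that of a Hilbert space in which $M$ is topologically embedded. If $M$ is already a compact subset of an infinite dimensional Hilbert space, it is enough to move its points by arbitrarily small amounts.

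If $M$ is complete and the new metric must be complete, though not necessarily Hilbertian, there is exactly one further condition: $M$ must be $\sigma$-compact. All distances above any given positive threshold can then be left unchanged.

**1. Introduction.** MacQueen introduced $R$ for objects such as paintings or sentences, whose distances are supplied by human judges. Two panels of judges may agree on which sequences converge, and on all but the smallest distances, and still use different metrics. So there is a question that comes before estimation. How much of $R$ belongs to $P$, and how much to the panel? And is the panel restrained if its distances must be those of a Hilbert space, as in multi-dimensional scaling?

Relative density is also known under other names. The function $-\log R(\cdot,y)$ is the Onsager–Machlup functional. In functional data analysis, the relation $P(S(x,r))\sim f(x)\phi(r)$ is taken as a substitute for a density (Gasser, Hall and Presnell (1998)), although it typically fails for the usual models (Delaigle and Hall (2010)).

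That $R$ can depend on the metric is known from an example of Ayanbayev, Klebanov, Lie and Sullivan (2022). The closest earlier work is that of Selk (2025), who changes a geodesic metric by a conformal factor. For a law on $\mathbb R^n$ with a positive continuous density, his formula produces any positive continuous $f$. Under a small ball estimate typical of infinite dimensions, he shows that a nonconstant factor destroys the functional instead. Mémoli and Needham (2020) study the recovery of a space from its ball probabilities. Thäle and Tuchel (2026) realize prescribed laws for the distance between two independent points.

In Euclidean space, regular ball probabilities are very restrictive. If $P(S(x,r))/r^s$ has a finite positive limit almost everywhere, then $s$ is an integer and $P$ is rectifiable (Preiss (1987)). If $P(S(x,r))$ is the same for all $x$ in the support, the support is an analytic variety (Kirchheim and Preiss (2002)).

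We show that in Hilbert space the existence of $R$ places no restriction on the topological type of a nonatomic law, in finite or infinite dimensions. We also determine exactly which functions $R$, defined at all pairs, can occur.

**2. The method.** Let $D(x,y)$ be a squared Hilbert distance. For one fixed $\lambda$, the averages of the Gaussian kernel $e^{-\lambda D}$ can be prescribed by rescaling it to $e^{h(x)+h(y)-\lambda D(x,y)}$. This is the scaling of Sinkhorn (1964), applied to Gaussian kernels by Marshall and Coifman (2019). We use a damped form like that of Chizat, Peyré, Schmitzer and Vialard (2018). The problem is to turn the rescaling into a change of distance, at all small radii at once.

Attach to each point an independent point of a circle. Embed the circle so that its contribution to the squared distance has a distribution function locally proportional to $e^{\lambda t}$. Mixtures of triangular kernels, as in Pólya (1949), permit this. A ball probability is then nearly proportional to a Gaussian average, and shortening the contribution by $(h(x)+h(y))/\lambda$ performs the rescaling. As the radius decreases, $\lambda$ grows so slowly that $h$ can be updated by a slight change in the size of the circle.

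The random point of the circle is then replaced by a rapidly oscillating function of $x$, in the spirit of Dvoretzky, Wald and Wolfowitz (1951). This spoils the very small balls. A second, much smaller circle repairs them, and so on. Quantitative bounds on the oscillation keep the sizes of the circles summable.

**3. The Embedding.** Throughout, $M$ is separable and metrizable, and $P$ is a Borel probability without atoms whose support is $M$. A metric is *compatible* if it gives the topology of $M$. Let $H$ be an infinite dimensional separable Hilbert space.

**Theorem 1.** Let $f_1,f_2,\ldots$ be continuous functions on $M$, each lying between two positive constants. Let $G:M\to H$ be continuous with totally bounded range, and let $\varepsilon>0$. There is a homeomorphism $\Phi$ of $M$ onto a totally bounded subset of $H$, with $|\Phi-G|\le\varepsilon$, and there are numbers $r_m>0$, such that the balls of the metric $|\Phi(x)-\Phi(y)|$ satisfy

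$$\frac{P(S(x,r))}{P(S(y,r))}\le\Big(1+\frac1m\Big)\sup_{n\ge m}\frac{f_n(x)}{f_n(y)}\tag{1}$$

for all $m\ge1$, all $x,y$ in $M$, and $0<r<r_m$.

Exchanging $x$ and $y$ shows that $R(x,y)=\lim_n f_n(x)/f_n(y)$ whenever this limit is finite and positive. If every $f_n$ equals 1, the ratios tend to 1 uniformly.

**Theorem 2.** For $f:M\to(0,\infty)$ the following are equivalent.

(a) Some compatible metric gives $R(x,y)=f(x)/f(y)$ at all pairs.

(b) Some topological embedding of $M$ in $H$ does so.

(c) $f$ is of Baire class one, that is, a pointwise limit of continuous functions.

MacQueen assumes a complete metric. That case has its own exact answer.

**Theorem 3.** Suppose $M$ has a complete compatible metric $d$. Let $f:M\to(0,\infty)$ and $\varepsilon>0$.

(i) A complete compatible metric $d'$ with $R(x,y)=f(x)/f(y)$ at all pairs exists if and only if $f$ is of Baire class one and $M$ is $\sigma$-compact. It can then be chosen with $d\le d'\le\max(d,\varepsilon)$.

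(ii) Whether or not $M$ is $\sigma$-compact, if $f$ is Borel there is a complete compatible $d'$ with $d\le d'\le\max(d,\varepsilon)$ such that $R(x,y)=f(x)/f(y)$ for all $x,y$ in a set of probability one.

The proofs are in the Appendix.

Here $R$ means only the limit of the ratios. MacQueen's additional smoothness conditions on $P(S(x,r))$ are not asserted, and the metric of Theorem 3 is not asserted to be Hilbertian. We do not know whether an embedding in $H$ can always make the ratios exactly 1.

**4. Interpretation and Application of the Theorems.** Atoms have to be excluded. If $y$ is an atom, the ratio tends to $P\{x\}/P\{y\}$ for every metric. Without atoms, Theorem 2 says that the list of possible relative densities is the same for all laws with support $M$.

The prescribed $R$ is also the quantity a statistician would estimate. For a stationary ergodic sample with marginal law $P$, MacQueen's estimate is

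$$R_{n,b}(x,y)=\sum_{i\le n}K(bd(x,X_i))\Big/\sum_{i\le n}K(bd(y,X_i)).$$

Suppose $K$ is positive, continuous and non-increasing, with $K(2z)/K(z)\to0$ as $z\to\infty$. The normal kernel is an example. By the ergodic theorem, the numerator divided by $n$ tends a.s. to $\int_0^\infty P(S(x,r))\,(-d_rK(br))$.

The radii above any $r_0>0$ contribute at most $K(br_0)$ to this integral, while the whole is at least $K(br_0/2)P(S(x,r_0/2))$. So only small radii matter as $b\to\infty$, and $\lim_b\lim_nR_{n,b}=R$ wherever $R$ exists.

**5. Conditional Odds Ratio.** Suppose two successive observations have a positive continuous density $k$ with respect to $P\times P$. In the maximum metric, the ball about $(s,u)$ has probability asymptotic to $k(s,u)P(S(s,r))P(S(u,r))$. Hence MacQueen's conditional odds ratio is

$$R((s,u),(s,v))=R(u,v)\,k(s,u)/k(s,v).$$

For one fixed past $s$, Theorem 2 makes this equal to $f(u)/f(v)$ for any positive $f$ of Baire class one. On the other hand, $R(u,v)$ cancels from the quotient of the odds ratios for two different pasts. In this setting the change in the odds belongs to the process, while their level depends on the judges.

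**6. Illustrative applications.**

*6.1. A segment.* Let $P$ be uniform on a unit segment in $H$. Put $f(p/q)=1+1/q$ at fractions in lowest terms and $f=1$ elsewhere. This function is of Baire class one. So the segment can be bent, moving no point by more than $\varepsilon$, into an arc on which $p/q$ is $1+1/q$ times as likely as any irrational point. No compatible metric makes every rational twice as likely as every irrational, since that function has no point of continuity.

*6.2. Brownian paths.* Let $P$ be Wiener measure on the continuous paths on $[0,1]$ starting at 0. There is a topological embedding of this space in $H$ for which $R=1$ at all pairs. No complete compatible metric has this property, because the space is not $\sigma$-compact. But some complete compatible metric, equal to the uniform distance whenever that is at least $\varepsilon$, has $R=1$ on a set of paths of probability one.

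## APPENDIX.

**Proof of Theorem 1.** We may assume $M$ is compact. Otherwise, embed it in the Hilbert cube by a map $\iota$, and replace it by the closure of its image under $(\iota,G,f_1,f_2,\ldots)$. The given functions extend continuously, and the image of $P$ has no atoms and has full support.

**Lemma 1.** There is a homeomorphism $\Phi_0$ of $M$ into $\ell^2$ such that the balls $S_0$ of $d_0(x,y)=|\Phi_0(x)-\Phi_0(y)|$ satisfy

$$e^{-z^2}\le P(S_0(x,e^{-z}))\le6e^{-z/2}$$

for all $x$ and all sufficiently large $z$.

*Proof.* Take a compatible metric $d\le1$ and a sequence $(x_k)$ every tail of which is dense.

If $C$ is compact and $P(C)>0$, any closed cube is the range of a continuous map on $M$ carrying $P|_C$ to a multiple of Lebesgue measure. To see this, let $\xi_k$ be independent and uniform on $[0,1]$. The function $\sum2^{-k}\xi_kd(\cdot,x_k)$ separates any two given points almost surely. By Fubini's theorem, some realization has no atoms under $P|_C$ (compare Javaheri (2008)). Compose it with its distribution function and then with a measure preserving space-filling curve.

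We construct continuous maps $\Pi_n:M\to Y_n$, where $Y_n\subset[0,1]^n$ is a union of closed dyadic cubes of side $2^{-n}$, and increasing compact sets $K_n$ containing no $x_k$. Begin with $Y_0$ a point and $K_0$ empty.

Given step $n-1$, put $\Pi'=(\Pi_{n-1},d(\cdot,x_n))$. Let $Y_n$ be the union of those dyadic cubes of side $2^{-n}$ in $Y_{n-1}\times[0,1]$ which meet $\Pi'(M)$. The union of the cubes containing $\Pi'(y)$ is star-shaped about $\Pi'(y)$, and it contains $\Pi'(V_y)$ for an open neighborhood $V_y$ of $y$. Choose finitely many pairs $(y_i,c_i)$, with $c_i$ one of the cubes containing $\Pi'(y_i)$, so that every cube occurs and the $V_{y_i}$ cover $M$.

Each $V_{y_i}\setminus K_{n-1}$ is open and nonempty. Since $P$ has no atoms and is inner regular, there are disjoint compact sets $C_i\subset V_{y_i}\setminus K_{n-1}$, of positive measure and containing no $x_k$, such that $K_n=K_{n-1}\cup\bigcup C_i$ has measure at least $1-2^{-n}$.

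Take disjoint open neighborhoods of the $C_i$ inside the sets $V_{y_i}\setminus K_{n-1}$. In the $i$th, use a Urysohn function to move $\Pi'$ linearly to the constant $\Pi'(y_i)$, and from there linearly to a map into $c_i$ of the kind found above, which is reached on $C_i$. This defines $\Pi_n$. It has values in $Y_n$, equals $\Pi'$ on $K_{n-1}$, and differs from $\Pi'$ by at most $2^{1-n}$ in each coordinate.

The $k$th coordinates therefore converge uniformly to a function $\gamma_k$ within $2^{2-k}$ of $d(\cdot,x_k)$. These functions separate points. The map $(\gamma_1,\ldots,\gamma_n)$ has values in $Y_n$ and equals $\Pi_n$ on $K_n$, so its law dominates a positive multiple of Lebesgue measure on $Y_n$. Thus for some $b_n>0$,

$$P\{y:\max_{k\le n}|\gamma_k(x)-\gamma_k(y)|\le r\}\ge b_nr^n\qquad(x\in M,\ r\le1).$$

Put $\Phi_0=(w_k\gamma_k)_k$, with $w_1=1$ and $0<w_{k+1}\le w_k/2$. For $w_{n+1}\le r<w_n$ the last set lies in $S_0(x,4r)$. Choosing $w_n$, for $n\ge2$, so small that $b_nr^n\ge\exp(-\log^2(4r))$ for $r<w_n$ gives the lower bound.

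On $K_n$ the law of $\gamma_1$ has density at most $2^n$. Hence $P(S_0(x,4^{-n}))\le3\cdot2^{-n}$, which gives the upper bound. ∎

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $\|a-b\|$. Give $M\times\mathbb T$ the metric $d_0(x,y)+\|a-b\|$ and the product $\nu$ of $P$ with Lebesgue measure.

**Lemma 2.** For all large $z$ there is a map $\theta:M\to\mathbb T$ with Lipschitz constant at most $\exp(z^7)$ and the following property. If $k:M\times\mathbb T\to[0,1]$ is Borel and varies by at most $\omega$ on sets of diameter at most $e^{-z}$, then

$$\Big|\int k(x,\theta(x))\,dP-\int k\,d\nu\Big|\le e^{-z}+\omega .$$

*Proof.* Let $\rho=\exp(-z^3)$, and take a maximal set of points $y_i$ more than $\rho/4$ apart. By Lemma 1 there are at most $\exp(2z^6)$ of them. With $\xi_i$ independent and uniform on $[0,1]$, put

$$\theta(x)=\sum_i\xi_i\min\{1,(2-4d_0(x,y_i)/\rho)_+\}\pmod 1 .$$

The Lipschitz bound holds for large $z$. At each $x$ some coefficient equals 1, so $\theta(x)$ is uniform. Values at points more than $\rho$ apart are independent.

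Partition $M\times\mathbb T$ into at most $\exp(2z^2)$ Borel cells $C$ of diameter at most $e^{-z}$. The variable $P\{x:(x,\theta(x))\in C\}$ has mean $\nu(C)$ and variance at most $6\sqrt\rho$. The sum of the absolute deviations over all cells has expectation at most $\sqrt6\exp(2z^2-z^3/4)\le e^{-z}$. Choose a realization for which the sum is at most $e^{-z}$, and compare $k$ with its infimum on each cell. ∎

**Lemma 3.** Let $W(x,y)$ be the squared distance between the images of $x$ and $y$ under a continuous map into a Hilbert space. Write

$$L_Wk(x)=\log\int e^{k(y)-W(x,y)}\,dP(y).$$

Suppose $L_W0\ge-B$, where $B\ge1$. Let $g$ be continuous with $|\log g|\le B$, and let $\kappa>0$.

(i) The equation $(1+\kappa)h+L_Wh=\log g$ has a unique continuous solution, and $|h|\le4B$. A continuous function satisfying the equation with error at most $\delta$ is within $\delta/\kappa$ of $h$.

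(ii) If $k$ is continuous and $|k|\le4B$, then $|L_Wk(x)-L_Wk(x')|\le6\sqrt{BW(x,x')}$.

(iii) For such $k$, if $W\le W'\le(1+\eta)W$, then $|L_{W'}k-L_Wk|\le9B\eta$.

*Proof.* The operator $L_W$ does not increase uniform distances. So $h\mapsto(\log g-L_Wh)/(1+\kappa)$ is a contraction, which proves all of (i) except the bound on $h$.

The kernel $e^{-W}$ is positive definite (Schoenberg (1938)) and equals 1 on the diagonal. With $h_*=\min h$, the Cauchy–Schwarz inequality gives

$$e^{2L_Wh(x)}\le\iint e^{h(y)+h(y')-W(y,y')}dP\,dP=\int ge^{-\kappa h}dP\le e^{B-\kappa h_*}.$$

At a minimum of $h$, the equation now gives $(1+\kappa/2)h_*\ge-3B/2$. Hence $h_*\ge-3B/2$ and $L_Wh\ge-5B/2$. The equation then gives $h\le7B/2$.

For the rest, put $u=4B-L_Wk$, so that $0\le u\le9B$. Here $e^{-u(x)}$ is the integral of $\exp\{-W(x,\cdot)-(4B-k)\}$, and $4B-k\ge0$. For any $\eta>0$,

$$W(x,y)\le(1+\eta)W(x',y)+(1+1/\eta)W(x,x').$$

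Jensen's inequality therefore gives $u(x)\le(1+\eta)u(x')+(1+1/\eta)W(x,x')$. Minimizing over $\eta$ yields $\sqrt{u(x)}\le\sqrt{u(x')}+\sqrt{W(x,x')}$, and (ii) follows. Jensen's inequality also gives $u\le4B-L_{W'}k\le(1+\eta)u$, which proves (iii). ∎

We next define the contribution of the circle. Fix $0<\alpha\le1/10$ and a large integer $J$. For $j\ge J$ put

$$\lambda_j=\exp(j^\alpha),\qquad B_j=j^{1/10},\qquad v_J=0,\qquad v_{j+1}=v_j+j^2 .$$

Then $\lambda_{j+1}/\lambda_j=1+O(j^{-9/10})$. Let $\lambda(v)=\lambda_j$ on $[v_j,v_{j+1})$, and $\lambda(v)=\lambda_J$ for $v<0$. With $\xi$ a standard exponential variable, define

$$N_0(w)=\int_w^\infty\frac{dv}{\lambda(v)},\qquad N(\ell)=EN_0(\ell-\xi)=\int_{-\infty}^\infty\frac{\min(1,e^{v-\ell})}{\lambda(v)}\,dv .$$

Let $\sigma=N(0)=1/\lambda_J+\sum_{j\ge J}j^2/\lambda_j$. This tends to 0 as $J\to\infty$.

Let $\varphi$ be the distribution function of $N(\xi)$, so that $\varphi(N(\ell))=e^{-\ell}$ for $\ell\ge0$. For such $\ell$,

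$$-N'(\ell)=E[1/\lambda(\ell-\xi)]\ge1/\lambda(\ell)\ge e^{-\ell}/\lambda_J .$$

Thus $\varphi$ has Lipschitz constant at most $\lambda_J$. Finally, $N(\ell)\le N_0(\ell/2)+e^{-\ell/2}$ and $v_j\le j^3$, so

$$N(\ell)\le\exp(-\ell^{\alpha/4})\quad\text{for large }\ell.\tag{2}$$

For a map $\Theta$ from $M\times\mathbb T$ to a Hilbert space, write $F_\Theta(p,t)=\nu\{p':|\Theta(p)-\Theta(p')|^2\le t\}$.

**Lemma 4.** Let $J$ be sufficiently large, depending only on $\alpha$. Let $\Phi$ be a continuous map of $M$ into a Hilbert space, with $D(x,y)=|\Phi(x)-\Phi(y)|^2$. Suppose

$$\int e^{-2\lambda_jD(x,y)}dP(y)\ge e^{-B_j}\qquad(x\in M,\ j\ge J).\tag{3}$$

Let $f$ satisfy $|\log f|\le B_J$ and $|\log f(x)-\log f(y)|\le\sqrt{\lambda_JD(x,y)}$. Put

$$Z_j(x)=\int e^{-\lambda_jD(x,y)}dP(y),\qquad\chi_j=\min\{1,(j-J)/J\},\qquad g_j=Z_j^{1-\chi_j}f^{\chi_j}.$$

Then there is a map $\Psi$ of $M\times\mathbb T$ into a separable Hilbert space, with $|\Psi|^2=\sigma/2$, such that $\Theta'(x,a)=\Phi(x)\oplus\Psi(x,a)$ has these properties.

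(a) $|\Theta'(x,a)-\Theta'(y,b)|^2\le2D(x,y)+\frac32N(\ell)$, where $e^{-\ell}=2\|a-b\|$.

(b) For all $t$, $\big|F_{\Theta'}((x,a),t)-\int\varphi(t-D(x,y))\,dP(y)\big|\le e^{-J^2}$.

(c) If $t=N(\ell_0)$ with $v_j\le\ell_0<v_{j+1}$, then $F_{\Theta'}((x,a),t)=e^{-\ell_0}g_j(x)(1+O(j^{-1/10}))$.

The implied constants, here and in the proof, are absolute.

*Proof. Step 1: the amplitudes.* Start with $h_J=0$ and $D_J=D$. Suppose $h_j$ and a continuous squared Hilbert distance $D_j$ have been defined, with $D\le D_j\le2D$. Put $W_j=\lambda_jD_j$. By (3) and Lemma 3(i) there is a solution of

$$(1+j^{-1/5})h_{j+1}+L_{W_j}h_{j+1}=\log g_j .\tag{4}$$

Lemma 3, applied to both $L_{W_j}h_{j+1}$ and $\log Z_j=L_{\lambda_jD}0$, gives

$$|h_{j+1}|\le4B_j,\qquad|h_{j+1}(x)-h_{j+1}(y)|\le16\sqrt{B_j\lambda_jD(x,y)}.\tag{5}$$

The same bounds hold for $h_j$, by the preceding step. Define $A_j>0$ and $D_{j+1}$ by

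$$A_j^2=\frac1{2\lambda_j}+\frac1{j^2}\Big(\frac{h_{j+1}}{\lambda_{j+1}}-\frac{h_j}{\lambda_j}\Big),\qquad D_{j+1}(x,y)=D_j(x,y)+j^2(A_j(x)-A_j(y))^2 .$$

By (5), the function $2\lambda_jA_j^2$ is within $16B_j/j^2\le1/2$ of 1. Its values at $x$ and $y$ differ by at most $64j^{-2}\sqrt{B_j\lambda_jD(x,y)}$. Hence

$$0\le D_{j+1}-D_j\le2048\,j^{-19/10}D.\tag{6}$$

For large $J$ these coefficients sum to less than 1. So the recursion continues, and $D_j$ increases to a limit $D_\infty\le2D$. Since $g_J=Z_J$, we have $h_{J+1}=0$ and $D_{J+1}=D$.

Now insert $h_{j+1}$ into equation (4) for the index $j+1$. We have $W_j\le W_{j+1}\le(1+O(j^{-9/10}))W_j$. The damping changes by $O(j^{-6/5})$, and $\chi_{j+1}-\chi_j\le2/j$. By Lemma 3(iii), applied also to $\log Z_j$, the error is $O(j^{-4/5})$. Lemma 3(i) then gives

$$|h_{j+2}-h_{j+1}|=O(j^{-3/5}).\tag{7}$$

*Step 2: the map.* Put $A(v,x)=A_j(x)$ on $[v_j,v_{j+1})$, and $A(v,x)=(2\lambda_J)^{-1/2}$ for $v<0$. For $v\ge0$, let $e_v(a)$ be the unit vector of $L^2(\mathbb T)$ proportional to the indicator of the arc of length $e^{-v}/2$ centered at $a$. For $v<0$, let $e_v(a)=e^{v/2}e_0(a)$. In both cases

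$$|e_v(a)-e_v(b)|^2=2\min(1,e^{v-\ell}),\qquad e^{-\ell}=2\|a-b\|.$$

Define $\Psi(x,a)=(A(v,x)e_v(a))_{v\in\mathbb R}$, an element of $L^2(\mathbb R\times\mathbb T)$. The terms $h_j/\lambda_j$ telescope and tend to 0, so $|\Psi|^2=\sigma/2$. The squared distance between $\Theta'(x,a)$ and $\Theta'(y,b)$ is

$$\Delta(\ell)=D_\infty(x,y)+2\int_{-\infty}^\infty A(v,x)A(v,y)\min(1,e^{v-\ell})\,dv .$$

This proves (a). The formula defines a continuous, strictly decreasing function of all real $\ell$.

Use $2AA'=A^2+A'^2-(A-A')^2$, and note that $\min(1,e^{v-\ell})$ is the probability that $v\ge\ell-\xi$. This gives

$$\Delta(\ell)=N(\ell)+EQ(\ell-\xi),\tag{8}$$

where $Q(w)=D(x,y)$ for $w\le0$, $Q$ is linear on each $[v_j,v_{j+1}]$, and

$$Q(v_j)=D_j(x,y)-(h_j(x)+h_j(y))/\lambda_j .$$

When $b$ is uniform, $\ell$ is standard exponential. Since $Q=D$ up to $v_{J+1}=J^2$, we have $\Delta(\ell)=D+N(\ell)$ except with probability at most $e^{-J^2}$. This proves (b).

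*Step 3: small balls.* Fix $t,\ell_0,j$ as in (c). Write $h=h_{j+1}$ and $W=W_j(x,y)$, and let $|u|\le j$.

If $\xi\le j$, the values of $\lambda$ and $Q$ at $\ell_0+u-\xi$ involve only indices from $j-1$ to $j+2$. These are compared by (5), (6) and (7). The event $\xi>j$ has probability $e^{-j}$, and it is negligible because $|Q|\le2D+2$, $\lambda\ge1$ and $\lambda_j\le\exp(j^{1/10})$. Thus (8) and the formula for $N'$ give

$$\lambda_j(\Delta(\ell_0+u)-t)=W(1+O(j^{-1}))-h(x)-h(y)-u(1+O(j^{-9/10}))+O(j^{-3/5}).\tag{9}$$

Suppose first that $W\le j^{1/5}$. By (9), the equation $\Delta(\ell_0+u)=t$ has the root

$$u^*=W-h(x)-h(y)+O(j^{-3/5}).$$

Given $y$, the probability that $\Delta(\ell)\le t$ is $\min(1,e^{-\ell_0-u^*})$. If $j>J$, then $\ell_0\ge(j-1)^2$ and the minimum is its second term. If $j=J$, then $h=0$ and $u^*\ge-O(j^{-3/5})$. In either case the probability is

$$e^{-\ell_0}e^{h(x)+h(y)-W}(1+O(j^{-3/5})).$$

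If instead $W>j^{1/5}$, then (9) is positive at $u=j^{1/5}/2$. Both the probability and $e^{-\ell_0}e^{h(x)+h(y)-W}$ are then at most $\exp(-\ell_0-j^{1/5}/2)$.

Integrating over $y$ and using (4),

$$e^{\ell_0}F_{\Theta'}((x,a),t)=g_j(x)\exp(-j^{-1/5}h(x))(1+O(j^{-3/5}))+O(\exp(-j^{1/5}/2)).$$

Since $|h|\le4j^{1/10}$ and $g_j\ge\exp(-j^{1/10})$, this proves (c). ∎

Call a map $\Theta$ of $M\times\mathbb T$ into a separable Hilbert space a *model* if it meets two conditions.

1. For some $c>0$, $|\Theta(x,a)-\Theta(y,b)|\ge c\,d_0(x,y)$.
2. For some $q\ge1$ and all large $z$, points within $\exp(-z^q)$ of each other have images within $e^{-z}$.

Put $\Gamma_m(x,y)=\sup_{n\ge m}f_n(x)/f_n(y)$. Say that $\Theta$ has *property* $(m,C,\tau)$, where $C\ge1$ and $\tau>0$, if

$$F_\Theta((x,a),t)\le C\,\Gamma_m(x,y)\,F_\Theta((y,b),t)$$

for all $x,y,a,b$ and $0<t\le\tau$.

**Lemma 5.** Let $\Theta$ be a model with properties $(m,C_m,\tau_m)$ for $1\le m<n$, and let $\eta>0$. There is a model

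$$\Theta'(x,a)=\Theta(x,\theta(x))\oplus\Psi(x,a),$$

with $\theta$ continuous and $|\Psi|\le\eta$, which has properties $(m,C_me^\eta,\tau_m)$ for $m<n$ and $(n,e^\eta,\tau_n)$ for some $\tau_n>0$.

*Proof.* Choose $f$ with $\log f$ Lipschitz for $d_0$ and within $\eta/4$ of $\log f_n$. With $q$ the exponent of $\Theta$, put

$$q_1=2q+1,\qquad q_2=q(q_1+1),\qquad q_3=14q_2+3,\qquad\alpha=1/(10q_3).$$

Let $z_0=J^\alpha$. Below, $J$ is large, and $o(1)$ tends to 0 as $J\to\infty$, uniformly in the other variables.

Consider any $k:[0,\infty)\to[0,1]$ with $k(0)=1$ and Lipschitz constant at most $e^{2z_0}$. For any $p$, consider the function $k(|\Theta(p)-\Theta(\cdot)|^2)$. It is at least $1/2$ within distance $\exp(-(2z_0)^q)$ of $p$, so by Lemma 1 its integral is at least $\exp(-z_0^{q_1})$. On sets of diameter $\exp(-z_0^{q_2})$ it varies by at most a constant times $\exp(2z_0-z_0^{q_1+1})$.

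Take $\theta$ from Lemma 2 with $z=z_0^{q_2}$. Write $\hat x=(x,\theta(x))$, $\Phi(x)=\Theta(\hat x)$ and $D(x,y)=|\Phi(x)-\Phi(y)|^2$. For all such $k$ we obtain

$$\int k(D(x,y))\,dP(y)=(1+o(1))\int k(|\Theta(\hat x)-\Theta(p')|^2)\,d\nu(p'),\tag{10}$$

and the last integral is at least $\exp(-z_0^{q_1})$.

The Lipschitz constant of $\theta$ is at most $\exp(z_0^{7q_2})$. Hence, for every $z\ge z_0$,

$$d_0(x,y)\le\exp(-z^{7q_2+1})\quad\text{implies}\quad D(x,y)\le e^{-2z}.\tag{11}$$

By Lemma 1 it follows that $\int\exp(-2e^zD(x,y))\,dP(y)\ge\exp(-z^{q_3})$. At $z=j^\alpha$ this is (3). The conditions on $f$ hold for large $J$, since $D\ge c^2d_0^2$.

So Lemma 4 supplies $\Psi$, with $|\Psi|\le\eta$ for large $J$. By Lemma 4(a), (2) and (11), $\Theta'$ is a model. Fix $m<n$. There are two ranges of $t$ to check.

For $\sigma\le t\le\tau_m$, apply (10) with $k(u)=\varphi(t-u)$. The error $e^{-J^2}$ of Lemma 4(b) is negligible beside $\exp(-z_0^{q_1})$, so

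$$F_{\Theta'}((x,a),t)=(1+o(1))\,EF_\Theta(\hat x,t-N(\xi)).$$

The right side averages over levels below $\tau_m$, with weights independent of $x$. The property of $\Theta$ therefore passes to $\Theta'$ at these $t$, with a factor $1+o(1)$.

For $0<t<\sigma$, Lemma 4(c) reduces the ratio of ball probabilities to $(1+o(1))g_j(x)/g_j(y)$, where $j$ depends only on $t$. If $j<2J$, apply (10) with $k(u)=e^{-\lambda_ju}$ to get

$$Z_j(x)=(1+o(1))\int_0^{\tau_m}F_\Theta(\hat x,u)\,\lambda_je^{-\lambda_ju}\,du .$$

The omitted part of the integral is at most $\exp(-\tau_me^{z_0})$, which is again negligible. Thus

$$Z_j(x)/Z_j(y)\le(1+o(1))C_m\Gamma_m(x,y),\qquad f(x)/f(y)\le e^{\eta/2}\Gamma_n(x,y)\le e^{\eta/2}\Gamma_m(x,y).$$

The ratio $g_j(x)/g_j(y)$ is a weighted geometric mean of these two, so it has the required bound. If $j\ge2J$, then $g_j=f$ and only the second bound is needed. That case also gives property $(n,e^\eta,\tau_n)$, with $\tau_n=N(v_{2J})$. ∎

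To complete the proof of Theorem 1, approximate $G$ within $\varepsilon/3$ by a $d_0$-Lipschitz map $G_0$ with finite dimensional range. Choose $c>0$ with $c|\Phi_0|\le\varepsilon/3$. Then $\Theta_0(x,a)=G_0(x)\oplus c\Phi_0(x)$ is a model.

Apply Lemma 5 successively, with $\eta_n=2^{-n-1}\min(1,\varepsilon/3)$. Place all summands in mutually orthogonal subspaces of $H$. The $n$th model is

$$\Theta_n(x,a)=G_0(x)\oplus c\Phi_0(x)\oplus\bigoplus_{i<n}\Psi_i(x,\theta_i(x))\oplus\Psi_n(x,a).$$

It has property $(m,1+1/m,\tau_m)$ for every $m\le n$, because $\exp(\sum_{i\ge m}\eta_i)\le1+1/m$.

These maps converge uniformly to a continuous map $\Phi(x)$ with $|\Phi-G|\le\varepsilon$. It has $c\Phi_0$ as a summand, so it is a homeomorphism of the compact space $M$ onto its image.

The distribution functions $F_{\Theta_n}((x,a),t)$ converge weakly to $P(S(x,\sqrt t))$. For fixed $x,y$, this gives (1) at their common continuity points $t=r^2<\tau_m$. Right continuity gives it at all such $t$. Take $r_m=\sqrt{\tau_m}$. ∎

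**Proof of Theorem 2.** Suppose (c) holds, with continuous $f_n\to f$. Truncate $f_n$ to $[1/n,n]$ and apply Theorem 1 with $G=0$. This gives (b), and (b) implies (a).

If (a) holds for a metric $d$, fix $y_0$. The functions

$$u_n(x)=\int(1/n-d(x,y))_+\,dP(y)=\int_0^{1/n}P(S(x,r))\,dr$$

are positive and continuous, and $f(y_0)u_n(x)/u_n(y_0)\to f(x)$. This is (c). ∎

**Proof of Theorem 3.** Suppose a complete compatible metric gives $R(x,y)=f(x)/f(y)$ at all pairs. Theorem 2 shows that $f$ is of Baire class one. Fix $y_0$ and put $\phi(r)=P(S(y_0,r))$. The sets

$$M_k=\{x:P(S(x,r))\ge\phi(r)/k\ \text{ for all }0<r\le1/k\}$$

cover $M$. For $r\le1/k$, at most $k/\phi(r)$ points of $M_k$ can be more than $2r$ apart. So $M_k$ is totally bounded, and its closure is compact. This proves necessity in (i).

For sufficiency in (i), choose continuous $f_n\to f$ and compact sets $C_k$ covering $M$. For (ii), Lusin's theorem and inner regularity give continuous $f_n$ converging to $f$ on a union of compact sets $C_k$ of total probability one. In both cases, truncation and Theorem 1 give a compatible metric $e$ for which $R(x,y)=f(x)/f(y)$ on $\bigcup C_k$. Put

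$$\mu_k(s)=\sup\{\min(d(x,y),1):x\in C_k,\ y\in M,\ e(x,y)\le s\}.$$

Since $C_k$ is compact and the two metrics have the same topology, $\mu_k(s)\to0$ as $s\to0$. The sum $\sum2^{-k}\sqrt{\mu_k}$ is bounded and also tends to 0. It therefore has a continuous, concave, strictly increasing majorant $\omega$ with $\omega(0)=0$. For each $k$ we have $\omega(s)\ge\mu_k(s)$ when $s$ is small. Define

$$d'=\max\{d,\ \min(\varepsilon,\omega\circ e)\}.$$

This is a compatible metric with $d\le d'\le\max(d,\varepsilon)$, and it is complete because it dominates $d$.

If $x\in C_k$ and $r$ is small, then $\omega(e(x,y))\le r$ implies $d(x,y)\le r$. So the $d'$-ball of radius $r$ about $x$ is the $e$-ball of radius $\omega^{-1}(r)$. Hence $d'$ and $e$ give the same relative density on $\bigcup C_k$. ∎
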